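# Oral versus Written Testing of Tree-Structured Knowledge: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much an examiner gains by choosing each question after hearing the previous answers. In our model binary topics form a tree, neighboring topics are positively correlated, each question concerns one topic, and the examiner cares about a nonnegatively weighted count of the topics known. Suppose every topic is known with prior probability 1/2. Then a written exam, found greedily and graded by adding up points, achieves a constant fraction of the variance reduction of the best oral exam with the same budget, whatever the tree, the noise and the costs. The same holds for the gain of a pass/fail decision whose utility is the centered count, provided the questions are binary with success rates between 10% and 90%. For every other common prior, however close to 1/2, there are trees on which a written exam needs polynomially more questions than an oral one.

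## 1. Introduction

A department that wants to assess a student can hand out a fixed list of questions. It can also appoint an examiner who picks each question in light of the answers so far. The second format is harder to design and to administer. When is it worth the trouble?

Munie and Shoham (2008) posed this question for knowledge modeled by a Bayesian network. They showed that in the worst case an oral exam can be nearly perfect while every written exam with the same budget is nearly useless, and that good written exams are NP-hard to find. Their one tractable case has independent topics. This leaves open the situation that motivated their model, in which topics depend on each other in a natural way.

We study the most familiar such structure, a hierarchy of fields and subfields, and obtain a dichotomy. Among tree networks in which every topic has prior probability $\pi$, the ratio between the best oral and the best written variance reduction is bounded **if and only if $\pi=1/2$**. At $\pi=1/2$ the bound does not depend on the size or shape of the tree, the correlations, the questions or the budget, and a simple greedy exam attains it. For $\pi\ne1/2$, an oral examiner can gain a small factor at each level of the hierarchy, and these factors multiply.

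Section 2 sets up the model and Section 3 reviews earlier work. Section 4 introduces a Gaussian benchmark and a written exam that comes within a constant of it. Section 5 contains the main argument, that no oral exam exceeds the benchmark by more than a constant. Section 6 passes from estimation to pass/fail decisions. Section 7 proves the separation for all other priors, and Section 8 gives two consequences of a known inequality for networks with cycles.

## 2. The Basic Model

A *tree network* has the following elements:

- $\mathcal U$, a finite set of topics, which are the vertices of a tree;
- $\sigma\in\{\pm1\}^{\mathcal U}$, the student's knowledge, Markov with respect to the tree, with $P(\sigma_v=1)=\pi\in(0,1)$ for all $v$ and correlation $\rho_e\in[0,1)$ across each edge $e$;
- $\mathcal S$, a finite set of questions, each with a topic $v(q)$ and a cost $c_q>0$;
- $b$, a budget, with $c_q\le b$ for all $q$; and
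- $f=\sum_v a_v(\sigma_v-E\sigma_v)$, the student's score, with weights $a_v\ge0$.

Answers take finitely many values and are independent given $\sigma$. The law of the answer to $q$ depends on $\sigma_{v(q)}$ in an arbitrary way. Each question can be asked once, and a topic may have many questions or none. Perfectly correlated topics can be merged, so $\rho_e<1$ is no restriction.

A *written exam* is a set of questions of cost at most $b$. An *oral exam* chooses questions sequentially, possibly at random, at total cost at most $b$. If $\hat f$ is the posterior mean of $f$ after the exam, we measure the exam by

$$V=E\hat f^2\qquad\text{and}\qquad D=E\max(\hat f,0)=\tfrac12E|\hat f|\le\tfrac12\sqrt V .$$

Thus $V$ is the reduction in mean squared error. The quantity $D$ is the gain over holding no exam when passing the student has utility $f$ and failing has utility 0.

Call the network *balanced* if $\pi=1/2$. In a balanced network with $a\equiv1$, this utility is symmetric monotonic with threshold 1/2 in the sense of Munie and Shoham. If $a$ is the indicator of one topic, then $1/2+D$ is the probability of judging that topic correctly. Networks are balanced in Sections 4–6.

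For each question, write the law of its answer as $P_0(x)(1+\sigma_{v(q)}n_q(x))$, where $P_0$ is the average of the two conditional laws. Then $|n_q|\le1$ and $E_0n_q=0$. The *strength* of $q$ is $s_q=E_0n_q^2\le1$. We have $E[n_q\mid\sigma]=s_q\sigma_{v(q)}$, and in a balanced network $En_q^2=s_q$.

## 3. Related Work

Three literatures bear on the problem.

The first concerns the value of adaptivity. Constant adaptivity gaps are known for independent items, for example in submodular probing (Bradac, Singla, and Zuzic 2019) and $k$-of-$n$ evaluation (Nielsen, Rohwedder, and Schewior 2025). Under general correlations, the guarantees for limited adaptivity (Ghuge, Gupta, and Nagarajan 2021) and for greedy noisy testing (Chen, Hassani, and Krause 2016) deteriorate with the number of states, here $2^{|\mathcal U|}$. Krause and Guestrin (2009) optimize local rewards on chains and prove hardness on polytrees. In adaptive testing, Bartroff, Finkelman, and Lai (2008) give asymptotic results for a single ability.

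The second is broadcasting on trees, and it is the closest to our work. Evans et al. (2000) bound the information that a *fixed* set of vertices carries about the *root* by an electrical conductance. Pemantle and Peres (2010) develop the method of concave recursions that we follow. Our Theorem 6 extends this type of bound to adaptive observers, arbitrary observation noise and all nonnegatively weighted sums. With fixed observations, the Kesten–Stigum threshold remains tight for nearly symmetric channels (Borgs et al. 2006), although it fails for very asymmetric ones (Mossel 2001). Our Theorem 9 shows that the bound on adaptivity survives no asymmetry at all. Basu et al. (2026) compare adaptive and uniform querying in the related block model. To our knowledge neither half of the dichotomy was known.

The third supplies tools. Diminishing returns for Gaussian variance reduction appear in (Das and Kempe 2008) and (Ma, Garnett, and Schneider 2013). Our treatment of costs follows (Khuller, Moss, and Naor 1999), so Section 4 is largely standard. Summing Hellinger distances along a transcript is an idea of Jayram (2009). The leading term in Lemma 4 is the known contraction coefficient of a binary channel; see (Ordentlich and Polyanskiy 2022). The main new step is Lemma 5, which shows that an adaptive examiner cannot avoid the second-order loss.

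## 4. Analyzing Written Exams

### A Gaussian Benchmark

Let $C$ be the covariance matrix of $\sigma$, so that $C_{uv}$ is the product of $\rho_e$ along the path from $u$ to $v$. For $\omega\in\mathbb R_{\ge0}^{\mathcal U}$ and $\Omega=\operatorname{diag}(\omega)$, put

$$\Sigma_\omega=(C^{-1}+\Omega)^{-1},\qquad x(\omega)=\Sigma_\omega a,\qquad R(\omega)=a^\top(C-\Sigma_\omega)a .$$

If $\sigma$ were Gaussian and each $\sigma_v$ were observed with noise precision $\omega_v$, then $\Sigma_\omega$ would be the posterior covariance and $R(\omega)$ the variance reduction. For $\delta\in[0,1]^{\mathcal S}$ let $\omega(\delta)_v=\sum_{q:v(q)=v}\delta_qs_q$. For a set $A$ of questions, $\omega(A)$ and $R(A)$ refer to its indicator vector.

Given a path $\Pi$, orient all other edges away from it. Define from the leaves inward

$$J_z=\omega_z+\sum_{c\text{ child of }z}J_{c\to z},\qquad J_{c\to z}=\frac{\rho^2J_c}{1+(1-\rho^2)J_c},\tag{1}$$

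where $\rho$ is the correlation of the edge $zc$.

**Lemma 1.** *If $\Pi$ is the path from $u$ to $v$ and $W=\sum_{z\in\Pi}J_z$, then $(C-\Sigma_\omega)_{uv}\ge C_{uv}W/(1+W)$.*

*Proof.* In the Gaussian model, observing $c$ with noise variance $1/J_c$ amounts to observing its parent with noise variance $(1/J_c+1-\rho^2)/\rho^2=1/J_{c\to z}$. Hence the restriction of $\Sigma_\omega$ to $\Pi$ is $(C_\Pi^{-1}+J)^{-1}$, where $J=\operatorname{diag}(J_z)$.

The matrix $C_\Pi^{-1}$ is tridiagonal, so adding $J$ does not change the cofactor of its corner entry. Therefore $(\Sigma_\omega)_{uv}=C_{uv}/\det(I+C_\Pi J)$. The eigenvalues of $C_\Pi J$ are nonnegative and sum to $W$, so the determinant is at least $1+W$. □

The matrix $C^{-1}+\Omega$ is positive definite with nonpositive off-diagonal entries, so $\Sigma_\omega$ is entrywise nonnegative. Also $\partial\Sigma_\omega/\partial\omega_v=-\Sigma_\omega e_ve_v^\top\Sigma_\omega$. It follows that $x(\omega)$ is nonnegative and decreasing in $\omega$, and that $\partial R/\partial\omega_v=x_v^2$. In particular, $R$ is increasing and subadditive.

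To grade a written exam $A$, let $x=x(\omega(A))$ and add up points:

$$L=\sum_{q\in A}x_{v(q)}n_q .$$

**Lemma 2.** *We have $E[fL]=R(A)$ and $EL^2\le R(A)$. Hence $E(f-L)^2\le Ef^2-R(A)$.*

*Proof.* By definition $x+C\Omega x=Ca$. So $E[fL]=a^\top C\Omega x=a^\top(Ca-x)=R(A)$. Likewise $EL^2\le x^\top\Omega x+x^\top\Omega C\Omega x=x^\top\Omega Ca=R(A)$. □

### A Greedy Algorithm

Start with $B=\emptyset$. Repeatedly pick the unused question maximizing $s_q\,x_{v(q)}(\omega(B))^2/c_q$ and add it to $B$. If the questions run out, return $B$. If the question $q^*$ just picked would exceed the budget, stop and return whichever of $B$ and $\{q^*\}$ has the larger $R$. This takes polynomial time.

**Theorem 3.** *The returned exam $A$ satisfies $R(\omega(\delta))\le6R(A)$ for every $\delta\in[0,1]^{\mathcal S}$ with $\sum_q\delta_qc_q\le b$.*

*Proof.* This is clear if all questions fit in the budget. Otherwise let $\lambda$ be the ratio of $q^*$ when it is picked. The ratios of successive picks do not increase. By the Sherman–Morrison formula, adding a question $q$ on topic $v$ raises $R$ by

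$$\frac{s_qx_v^2}{1+s_q(\Sigma_\omega)_{vv}}\ge\frac{s_qx_v^2}2\ge\frac{\lambda c_q}2 .$$

So $R(B\cup\{q^*\})\ge\lambda b/2$. Because the derivatives of $R$ decrease,

$$R(\omega(\delta))\le R(B)+\sum_{q\notin B}\delta_qs_q\,x_{v(q)}(\omega(B))^2\le R(B)+\lambda b\le3R(B\cup\{q^*\}).$$

Subadditivity bounds the last expression by $6R(A)$. □

## 5. From Written to Oral Exams

We now show that the information collected by any oral exam obeys recursion (1), up to one overall constant. Losing a constant at each edge would be useless, since the tree may be arbitrarily deep.

### Two Facts about Updating

Suppose a $\pm1$ variable $\sigma$ has current mean $m$, and an answer has law $P_0(1+\sigma n)$. The answer then has predictive law $P_0(1+mn)$, and it moves the mean by $\Delta=n(1-m^2)/(1+mn)$. Put

$$y=1-\sqrt{1-n^2},\qquad h=E_0y,\qquad k=E_0y^2 .$$

Here $h$ is the squared Hellinger distance $1-\sum\sqrt{P_+P_-}$ between the two laws of the answer. We have $n^2/2\le y\le n^2$ and $k\le h$. Since $(1-|m|)(1+|m|)^2\le1.2$,

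$$E\Delta^2=(1-m^2)^2E_0\frac{n^2}{1+mn}\le1.2\,E_0n^2\le2.4\,h.\tag{2}$$

Next consider an edge $zc$ with correlation $\rho$. Let $m$ be the posterior mean of $\sigma_c$ computed only from the answers on $c$'s side of the edge. Given also $\sigma_z=\pm1$, the mean of $\sigma_c$ is

$$m_\pm=\frac{m\pm\rho}{1\pm\rho m},\qquad\text{so}\qquad\frac{m_+-m_-}2=\frac{\rho(1-m^2)}{1-\rho^2m^2}\in[0,\rho].$$

By the Markov property these slopes multiply along paths, so posterior covariances are nonnegative. Write $M_u$ for the posterior mean of $\sigma_u$ given all answers so far. If the path from $u$ to the topic of a new question contains $z$, then

$$\Delta M_u=\psi\,\Delta M_z\quad\text{for some }0\le\psi\le C_{uz}.\tag{3}$$

### Crossing an Edge

Fix an oral exam and let $\delta_q$ be the probability that it asks $q$. Orient the tree away from a path, as in (1). Let $c$ be a child of $z$, and let $T_c$ be the subtree rooted at $c$.

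Consider a step that asks a question in $T_c$. Let $n,h,k$ describe the two laws of the answer given $\sigma_c=\pm1$ and the earlier answers. For a question on $c$ itself, these are just the question's two laws. Otherwise only the earlier answers in the same branch below $c$ matter. We condition on those alone, so both laws are always defined.

Let $h'$ be the corresponding Hellinger quantity for $\sigma_z=\pm1$. Let $m$ be the mean of $\sigma_c$ computed from the earlier answers in $T_c$. Summing over the steps in $T_c$, set

$$H_c=E\sum h,\qquad H_{c\to z}=E\sum h'.$$

Define $H_z$ in the same way for $z$ on the path. A question $q$ on $z$ has $h\le s_q$, so with $\omega=\omega(\delta)$,

$$H_z\le\omega_z+\sum_{c\text{ child of }z}H_{c\to z}.\tag{4}$$

**Lemma 4.** *At every step in $T_c$, $\;h'\le\rho^2h-\tfrac18\rho^2(1-\rho^2)(3m^2h+k)$.*

*Proof.* Given $\sigma_z=\pm1$, the answer has law $P_0(1+nm_\pm)$. Put

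$$t=\frac{\rho^2(1-m^2)}{1-\rho^2m^2},\qquad X=1+nm,\qquad Y=\sqrt{1-n^2}.$$

Expanding both sides verifies that

$$(1+nm_+)(1+nm_-)=(1-t)X^2+tY^2=\big((1-t)X+tY\big)^2+t(1-t)(X-Y)^2 .$$

As $X,Y\in[0,2]$, the square root of this expression is at least $(1-t)X+tY+t(1-t)(X-Y)^2/4$. Taking $E_0$ gives

$$h'\le th-\tfrac14t(1-t)E_0(y+nm)^2 .$$

Now $\rho^2-t\ge\rho^2(1-\rho^2)m^2$ and $t(1-t)\ge\rho^2(1-\rho^2)(1-m^2)$. Also $(y+nm)^2\ge y^2/2-n^2m^2\ge y^2/2-2m^2y$. Hence

$$\rho^2h-h'\ge\rho^2(1-\rho^2)\Big[m^2h+(1-m^2)\Big(\frac k8-\frac{m^2h}2\Big)\Big].$$

Since $k\le h$, the bracket is at least $(3m^2h+k)/8$. □

An oral examiner can try to avoid the loss in Lemma 4 by questioning $T_c$ only while $m$ is near 0. The next lemma shows that this cannot work, because the questions themselves push $m$ away from 0. Let $\Lambda=140{,}000$. We have not optimized the constants.

**Lemma 5.** *If $H_c\le1$, then*

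$$H_{c\to z}\le\frac{\rho^2H_c}{1+(1-\rho^2)H_c/\Lambda}.$$

*Proof.* Let $\Gamma=E\sum(3m^2h+k)$, summed over the steps in $T_c$. We claim that

$$H_c\le\tfrac43\Gamma+130\sqrt\Gamma.\tag{5}$$

Draw all answers in advance. Condition on the answers outside $T_c$, on the examiner's coins, and on the value $\sigma_c=s$. By Jensen's inequality it suffices to prove (5) under this conditioning. The exam now acts inside $T_c$ as a fixed decision tree, and the answers there have their law given $\sigma_c=s$.

Let $Q$ be the law of a run of this decision tree when $\sigma_c$ is uniform. Under $Q$, the process $m$ is a martingale starting at 0. The actual probability of a history is $1+sm$ times its $Q$-probability.

Steps that start with $|m|>1/2$ have $h\le4m^2h$, so they contribute at most $\frac43\Gamma$ to $H_c$.

At the other steps, $1/2\le1+sm\le3/2$, and the identity in (2) gives $E_Q\Delta^2\ge\frac38h$. These steps therefore contribute at most $4E_Qm_{\rm end}^2$. Let $\tau$ be the first time that $|m|>1/2$, or the end of the run if there is none. On every run $m_{\rm end}^2\le4m_\tau^2$. So the contribution is at most $16\sqrt{E_Qm_\tau^4}$.

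For steps up to time $\tau$ we have $|\Delta|\le1.5|n|$. As in (2), this gives $E_Q\Delta^4\le2.7E_0n^4\le10.8k$. Moreover,

$$(m+\Delta)^4-m^4-4m^3\Delta\le8m^2\Delta^2+3\Delta^4.\tag{6}$$

Each such step thus raises $m^4$ by at most $19.2m^2h+32.4k\le33(3m^2h+k)$ in conditional $Q$-expectation. Since $1+sm\ge1/2$ at these steps, $E_Qm_\tau^4\le66\Gamma$. As $16\sqrt{66}<130$, this proves (5).

If $\Gamma<1$, then (5) gives $\Gamma\ge H_c^2/132^2$. If $\Gamma\ge1$, the same bound follows from $H_c\le1$. Summing Lemma 4 and using $8\cdot132^2\le\Lambda$,

$$H_{c\to z}\le\rho^2H_c\big(1-(1-\rho^2)H_c/\Lambda\big).$$

The lemma follows from $1-p\le1/(1+p)$ for $p\ge0$. □

### No Separation

**Theorem 6.** *In a balanced tree network, let an oral exam ask each question $q$ with probability $\delta_q$, and let $\omega=\omega(\delta)$. For all topics $u,v$, the final posterior means satisfy*

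$$E[M_uM_v]\le(3\Lambda+1)(C-\Sigma_\omega)_{uv}.$$

*Consequently $V\le(3\Lambda+1)R(\omega)$.*

*Proof.* Let $\Pi$ be the path from $u$ to $v$, and define $J$ and $W$ as in Lemma 1. Call a topic $c\notin\Pi$ *saturated* if $J_c\ge1/\Lambda$ and no proper ancestor of $c$ off $\Pi$ has this property.

Reveal all saturated topics to the examiner at the end. By (3), each revelation moves $M_u$ and $M_v$ in the same direction, so $E[M_uM_v]$ does not decrease.

The resulting posterior on $\Pi$ is unchanged if the revelations come first, and the examiner can then simulate all answers in the saturated subtrees. We may therefore replace each saturated subtree by its root, carrying one exact question that is always asked. All other questions keep their probabilities $\delta_q$. We compute $H$ for this modified exam, while $J$ keeps its original values.

We show from the leaves inward that every remaining $c\notin\Pi$ satisfies

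$$H_c\le\min(1,\Lambda J_c)\qquad\text{and}\qquad H_{c\to z}\le\Lambda J_{c\to z}.$$

If $c$ is saturated, then $H_c=1\le\Lambda J_c$. Otherwise (4) and the inductive hypothesis give $H_c\le\Lambda J_c<1$. In both cases Lemma 5 applies. Its bound is increasing in $H_c$, so comparing with (1) gives the second inequality. Applying (4) once more, $H_z\le\Lambda J_z$ for every $z\in\Pi$.

Every question lies on or below a unique $z\in\Pi$. By (3), its answer gives

$$\Delta M_u\Delta M_v\le C_{uz}C_{zv}(\Delta M_z)^2=C_{uv}(\Delta M_z)^2.$$

Summing martingale increments and using (2),

$$E[M_uM_v]\le3C_{uv}\sum_{z\in\Pi}H_z\le3\Lambda WC_{uv}.$$

Also $E[M_uM_v]\le C_{uv}$, because posterior covariances are nonnegative. Since $\min(1,3\Lambda W)\le(3\Lambda+1)W/(1+W)$, Lemma 1 gives the first claim. Multiplying by $a_ua_v\ge0$ and summing gives the second. □

**Theorem 7.** *In every balanced tree network, the greedy written exam $A$, graded by $L$, satisfies*

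$$Ef^2-E(f-L)^2\ \ge\ R(A)\ \ge\ V/K,\qquad K=3\cdot10^6,$$

*where $V$ is the variance reduction of any oral exam with the same budget.*

*Proof.* The oral exam has $\sum_q\delta_qc_q\le b$. Combine Theorem 6, Theorem 3 and Lemma 2. □

The proof uses only the expected cost of the oral exam. It therefore also covers exams of variable length that meet the budget on average.

## 6. Pass/Fail Decisions

An exam can reduce variance by being very informative on rare occasions, which does little for decisions. A mild condition on the questions rules this out.

**Theorem 8.** *In a balanced tree network, suppose every question has two possible answers, each of probability at least 0.1. Give the greedy exam $A$, and pass the student if $L$ exceeds a cut score drawn uniformly from $[-T,T]$, where $T=\sqrt{12R(A)}$. The expected utility is at least $D/10^4$, where $D$ is the gain of any oral exam with the same budget.*

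*Proof.* Write $R=R(A)$. If $R=0$, then $D=0$ by Theorem 7, so assume $R>0$. We first show that $E[fL^3]\le12R^2$.

Let $Z=E[L\mid\sigma]$, a nonnegative combination of the $\sigma_v$. Any four vertices of a tree can be paired by edge-disjoint paths, and their fourth moment is the product of the two corresponding covariances. Hence

$$E[fZ^3]\le3E[fZ]\,EZ^2=3R\,EZ^2.$$

This is the tree case of Lebowitz's (1974) inequality.

Given $\sigma$, the variance of $n_q$ is $s_q-s_q^2$ plus a multiple of $\sigma_{v(q)}$. Its third central moment is a constant plus $(E_0n_q^4-3s_q^2+2s_q^3)\sigma_{v(q)}$. Monomials of odd degree in $\sigma$ have mean zero. Expanding $E[L^3\mid\sigma]$ therefore gives

$$E[fL^3]\le E[fZ^3]+3R\,(EL^2-EZ^2)+\sum_{q\in A}x_{v(q)}^3\,E_0n_q^4\,(Ca)_{v(q)} .$$

The first two terms total at most $3R^2$. The assumption on the answers gives $E_0n_q^4\le9s_q^2$. The summands of $L$ are nonnegatively correlated, so $x_{v(q)}^2s_q\le EL^2\le R$. The last term is thus at most $9R\sum_qx_{v(q)}s_q(Ca)_{v(q)}=9R^2$.

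Let $\phi(L)$ be $L/T$ clipped to $[-1,1]$. The student passes with probability $(1+\phi(L))/2$, so the expected utility is $\frac12E[f\phi(L)]$.

The function $\phi(L)-L/T+L^3/(3T^3)$ is nondecreasing in $L$. Each $n_q$ is stochastically increasing in $\sigma_{v(q)}$, so the conditional mean of this function is increasing in $\sigma$. A balanced tree is a ferromagnetic Ising model, in which increasing functions have nonnegative covariance (Fortuin, Kasteleyn, and Ginibre 1971). Therefore

$$E[f\phi(L)]\ge\frac RT-\frac{4R^2}{T^3}=\frac23\sqrt{\frac R{12}} .$$

The utility is at least $\sqrt R/11$, while $D\le\frac12\sqrt{KR}\le867\sqrt R$. □

## 7. Other Priors

One might expect these bounds to degrade gradually as $\pi$ moves away from 1/2. They fail at once.

**Theorem 9.** *For every $\pi\ne1/2$ there are $\kappa>0$ and a sequence of tree networks, with budgets $b\to\infty$, for which the following hold. The questions are exact and of unit cost, and $f$ depends on one topic and has variance 1. Some oral exam with $b$ questions has $V=\Omega(1)$ and $D=\Omega(1)$. Every written exam with $B$ questions has $V=O(B/b^{1+\kappa})$, and hence $D=O(\sqrt{B/b^{1+\kappa}})$.*

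The reason is that evidence moves the posterior of a topic fastest when that posterior is near 1/2. If the prior is elsewhere, an oral examiner can stay with the subfields whose posterior has drifted toward 1/2 and abandon the others.

*Proof.* By symmetry assume $\pi<1/2$. Take the complete $d$-ary tree of height $\ell$. Each child copies its parent with probability $\rho$ and is otherwise redrawn from the prior. Here $\rho$ is a sufficiently small constant depending on $\pi$, and $d=\lceil\rho^{-3}\rceil$. Only the leaves carry questions.

Let $\varphi_z$ be $\sigma_z$ standardized to mean 0 and variance 1, and let $f=\varphi_{\rm root}$. Then $\varphi_z^2=1+\gamma\varphi_z$ for some $\gamma>0$. Until $\rho$ is fixed, constants in $O(\cdot)$ depend only on $\pi$.

**One level.** For a procedure that examines a subtree $T_c$ in isolation, let $\mu_c$ be the posterior mean of $\varphi_c$, and put $r_c=E\mu_c^2$. The likelihood of the transcript is proportional to $1+\mu_c\varphi_c$. As a function of the parent $z$, it is proportional to $1+w\varphi_z$, where $w=\rho\mu_c$.

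Let the children of $z$ be examined one at a time by such procedures, and let $\mu$ be the running posterior mean of $\varphi_z$. It is a martingale starting at 0. Given the past, the next transcript has density $1+\mu w=1+O(\rho)$ relative to its law in isolation. It moves $\mu$ by

$$\Delta=\frac{w\,g(\mu)}{1+\mu w},\qquad g(\mu)=1+\gamma\mu-\mu^2 .$$

On the interval where $g>0$, define $G$ by $G(0)=G'(0)=0$ and $G''=2/g^2$. This function plays the role of expected sample size in sequential analysis (Wald 1947). Since $|\Delta|=O(\rho g(\mu))$, the value of $g$ changes by a factor $1+O(\rho)$ along a step. Taylor's theorem now gives

$$E[\Delta^2\mid\text{past}]=(1+O(\rho))\,g(\mu)^2\rho^2r_c,\qquad E[G(\mu+\Delta)-G(\mu)\mid\text{past}]=(1+O(\rho))\,\rho^2r_c.\tag{7}$$

Let $\eta=\sup_{\mu\ne0}\mu^2/G(\mu)$. The function $g$ is bounded, exceeds 1 for small positive $\mu$, and is below 1 for negative $\mu$. So $1<\eta<\infty$, and $G(\mu)\ge\mu^2$ for $\mu<0$. Writing $\mu^-=\max(-\mu,0)$, we obtain

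$$\mu^2\le\eta G(\mu)-(\eta-1)(\mu^-)^2.\tag{8}$$

**Written exams.** We claim that for some $\varepsilon\in(0,(\eta-1)/2]$ depending only on $\pi$, and all small $\rho$, every written exam satisfies

$$r_z\le(\eta-\varepsilon)S,\qquad\text{where } S=\rho^2\sum_{c\text{ child of }z}r_c .$$

Suppose not, so that $r_z>\frac{1+\eta}2S$. The numbers $r_c$ are fixed in advance, so (7) gives $r_z=O(S)$. Since $g(\mu)^2\le1+2\gamma\mu+O(\mu^2)$ and $E\mu=0$, it also gives

$$r_z\le(1+O(\rho))(1+O(r_z))S.$$

For small $\rho$ this is a contradiction unless $S>\rho^2$.

When $S>\rho^2$, (6) and (7) show that the final $\mu$ has $E\mu^4=O(Sr_z+\rho^2S)=O(S^2)$. Using $E\mu=0$, Hölder's inequality and $r_z>S$,

$$E(\mu^-)^2\ge\frac{(E|\mu|)^2}4\ge\frac{r_z^3}{4E\mu^4}\ge c_0S,$$

where $c_0>0$ depends only on $\pi$. By (7) and (8), $r_z\le(\eta+O(\rho)-(\eta-1)c_0)S$. This is a contradiction for $\varepsilon=(\eta-1)\min(1,c_0)/2$ and small $\rho$, which proves the claim.

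An asked leaf has $r=1$ and any other leaf has $r=0$. So a written exam with $B$ questions has

$$V\le B\big((\eta-\varepsilon)\rho^2\big)^\ell.\tag{9}$$

**An oral exam.** Choose $\beta>0$ with $\beta^2/G(\beta)>\eta-\varepsilon/4$. Under the mean-zero law on $\{-\alpha,\beta\}$, we have $E\mu^2=\alpha\beta$ and

$$\frac{E\mu^2}{EG(\mu)}=\frac{\alpha\beta(\alpha+\beta)}{\alpha G(\beta)+\beta G(-\alpha)} .$$

This ratio tends to $\beta^2/G(\beta)$ as $\alpha\to0$. Fix a small $\alpha>0$, with $\alpha\beta\le1$, for which it exceeds $\eta-\varepsilon/4$.

At a leaf, the exam asks the question. At any other topic, it examines the children recursively, one at a time, until $\mu$ leaves $(-\alpha,\beta)$ or the children run out. Let $r_j$ and $N_j$ be the value of $E\mu^2$ and the expected number of questions for this procedure at height $j$. Thus $r_0=N_0=1$.

Assume inductively that $r_{j-1}\ge\alpha\beta/2$, and let $Y$ be the number of children examined at height $j$. By (7), the final $\mu$ satisfies

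$$EG(\mu)=(1+O(\rho))\,\rho^2r_{j-1}\,EY .$$

The final $\mu$ lies within $O(\rho)$ of $[-\alpha,\beta]$, where $G$ is bounded. Hence $EY=O(\rho^{-2})$, and the children run out with probability $O(\rho)$. Otherwise $\mu$ ends within $O(\rho)$ of $-\alpha$ or $\beta$. As $E\mu=0$, both $E\mu^2$ and $EG(\mu)$ are within $O(\rho)$ of their values under the two-point law. So $r_j\ge\alpha\beta/2$, and

$$r_j\ge(\eta-\varepsilon/4-O(\rho))\,\rho^2r_{j-1}\,EY .$$

The bound $1+O(\rho)$ on the density of each child's transcript gives $N_j\le(1+O(\rho))N_{j-1}EY$. Fix $\rho$ small enough that the two bounds imply

$$\frac{r_j}{N_j}\ge(\eta-\varepsilon/2)\rho^2\,\frac{r_{j-1}}{N_{j-1}},$$

and that $\eta\rho^2<1$. Since $r_\ell\le1$, we get $N_\ell\le N^*:=((\eta-\varepsilon/2)\rho^2)^{-\ell}$.

Stop the exam after $b=\lceil N^*/\xi\rceil$ questions. By Markov's inequality it is cut short with probability at most $\xi$. Posterior means are bounded, so a small constant $\xi$ leaves $V\ge\alpha\beta/4$, and hence $D=\Omega(1)$. Finally, define $\kappa>0$ by $(\eta-\varepsilon)\rho^2=((\eta-\varepsilon/2)\rho^2)^{1+\kappa}$. Then (9) reads $V=O(B/b^{1+\kappa})$ as $\ell\to\infty$. □

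## 8. Networks with Cycles

Let $\sigma$ now be a ferromagnetic Ising model with no external field on any finite graph, with questions as before. Ding, Song, and Sun (2023, Theorem 1.1) prove that after any external field is added, possibly infinite at some vertices,

$$0\le\tfrac12\big(E[\sigma_u\mid\sigma_v=1]-E[\sigma_u\mid\sigma_v=-1]\big)\le C_{uv},$$

where $C$ is the zero-field covariance. The lower bound is the usual ferromagnetic monotonicity, and this form of their result is recorded in (Pei 2026).

**Corollary 10.** *In such a model with unit costs, every oral exam has $V\le1.2\,b\max_qV(\{q\})$. Suppose further that the weighted graph is vertex-transitive with $N$ topics, that $b\le N$ is an integer, that $a\equiv1$, and that each topic has one question of the same strength $s>0$. Then a uniformly random written exam of $b$ questions has variance reduction at least $V/2.4$.*

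*Proof.* Answers act as external fields. With $\chi=Ca$, the cited inequality and (2) give $V\le1.2\sum_q\delta_qs_q\chi_{v(q)}^2$. Regressing $f$ on $n_q$ shows that $V(\{q\})\ge s_q\chi_{v(q)}^2$, which proves the first claim.

In the transitive case $\chi$ is constant, so $V\le\min(1.2\,bs\chi^2,N\chi)$. For the random exam $A$ let $L=\sum_{q\in A}n_q$. Then $E[fL]=bs\chi$ and $EL^2\le bs+b^2s^2\chi/N$. The variance reduction is at least $E[fL]^2/EL^2\ge\frac12\min(bs\chi^2,N\chi)$. □

## 9. Summary

For positively correlated topics on a tree with a common prior, the advantage of oral over written exams in variance reduction is bounded exactly when the prior is 1/2. In that case a greedy written exam, graded by adding points, is within a constant factor of any oral exam graded by full Bayesian inference. The guarantee extends to pass/fail decisions with linear utility and binary questions of moderate difficulty. At every other prior, adaptivity can save a polynomial factor in the number of questions.

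Our constants are large and surely far from the truth. We have not treated the 0/1 utility for a threshold on the count, only the 0/1 utility for judging a single topic. Whether Theorem 7 holds for every zero-field ferromagnetic network remains open.
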